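# A Short Proof of the Point-wise Rates of Wavelet Density Estimators in the GARCH-type Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the point-wise risk bounds of Wu, Wang and Zeng for locally Hölder densities in the GARCH-type model. One exponential moment computation controls their linear, thresholding and data-driven estimators together, for compactly supported wavelets with enough derivatives and vanishing moments. The argument removes their boundedness assumption on the density of the observations, and a logarithmic factor from their thresholding bound. The upper bounds are uniform on the neighborhood where smoothness is assumed, apart from a boundary layer of vanishing width; without such an exclusion they are false. A lower bound matching the linear estimator is proved under a non-degeneracy condition on the class.

*Mathematics subject classification:* 42C40, 62G07, 62G20.

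*Key words:* Multiplicative censoring, Local Hölder class, Point-wise risk, Wavelet thresholding, Goldenshluger–Lepski rule.

## 1. Introduction

In the GARCH-type model one observes independent copies $Y_1,\dots,Y_n$ of
$$Y=XU_1\cdots U_v, \tag{1.1}$$
where $v\ge1$ is known, the factors are independent, and each $U_i$ is uniform on $(0,1)$. The problem is to recover the density $f$ of $X$, which is supported in $[0,1]$. The case $v=1$ is Vardi's multiplicative censoring [13].

Global risks of wavelet estimators in this model were studied by Chesneau [6] and by Cao & Wei [5]. Point-wise quadratic risk was treated by Brunel, Comte & Genon-Catalot [3] for $v=1$, and through the Mellin transform for general multiplicative errors in [1, 2, 10]. The closest work is that of Wu, Wang & Zeng [14], who consider point-wise $p$-th moment risk and prove a lower bound and three upper bounds. Their proofs use Rosenthal's inequality, two applications of Bernstein's inequality, an integration of tails, and a decomposition of the thresholding error into six sums. The model identities and the bias bound are quoted from other papers.

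We prove all four theorems, for the same estimators, by a shorter route. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ bounds the amount by which the noise at each level exceeds a threshold. The sum of these excesses is a single random variable of size $n^{-1/2}$, and the analysis of both adaptive estimators is then deterministic. Beyond elementary analysis and probability, we use only the definition of an orthonormal wavelet basis.

The ingredients have precedents. The exponential moment computation is the classical one behind Bernstein's inequality. Sums of excesses and the comparison of estimators in Section 4 come from the Goldenshluger–Lepski method [9, 11], as in [14]. Scalar thresholding inequalities like (3.8) appear in Delyon & Juditsky [8], and Cai [4] obtained the adaptive point-wise rate by wavelets in white noise. A weighted variance bound related to ours appears in [2]. Our contribution is to reduce all three upper bounds to one estimate, whose constants do not depend on $f$.

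Fix $1\le p<\infty$ and write $\|\xi\|_p=(E|\xi|^p)^{1/p}$ and $t_+=\max\{t,0\}$. Let $\Omega$ be an open neighborhood of a point $x_0$, and let $s=N+\delta$ with $N\in\{0,1,\dots\}$ and $0<\delta\le1$. The class $H=H^s(\Omega,M)$ consists of the densities $f$ supported in $[0,1]$ such that $\|f\|_\infty\le M$ and
$$|f^{(N)}(y)-f^{(N)}(z)|\le C|y-z|^\delta,\qquad y,z\in\Omega, \tag{1.2}$$
where $C>0$ is fixed. All statements concern sufficiently large $n$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide constants independent of $n$, of the wavelet indices and of $f\in H$. In the upper bounds these constants are also independent of $x$. The two rates are
$$a_n=n^{-\frac{s}{2s+2v+1}},\qquad b_n=\Big(\frac{\ln n}{n}\Big)^{\frac{s}{2s+2v+1}}.$$

Theorems are numbered as in [14]. Section 2 proves the lower bound $a_n$ when $C$ and $M$ leave room to perturb a density in $H$, a condition implicit in [14]. Section 3 proves the rate $a_n$ for the linear estimator and $b_n$ for the thresholding estimator. Section 4 proves the rate $b_n$ for the data-driven estimator. The upper bounds use $C^v$ compactly supported wavelets with moments vanishing up to order $N$, and sufficiently large tuning constants.

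One point in the statements of [14] needs correction. The upper bounds there carry a supremum over all of $\Omega$, but near the boundary the wavelets reach points where no smoothness is assumed, and the bounds fail (Remark 4.1). We prove them on sets $\Omega_n$ that omit only a boundary layer of width $O(b_n^{1/s})$. In particular, they hold uniformly on every compact subset of $\Omega$.

## 2. Lower Bound

Define three operators on functions on $(0,1)$:
$$Sw(y)=\int_y^1\frac{w(t)}{t}\,dt,\qquad Tw(y)=(yw(y))',\qquad Gw(y)=-yw'(y).$$
The operators $T$ and $G$, and the identities for them below, go back to [6].

**Lemma 2.1.** *In model (1.1):*

(i) *the density of $Y$ is $f_Y=S^vf$, and $yf_Y(y)\le1$;*

(ii) *$E\,T^vw(Y)=E\,w(X)$ for $w\in C^v[0,1]$;*

(iii) *$SGw=w$ and $\int Gw=\int w$ for smooth $w$ with compact support in $(0,1)$.*

*Proof.* If $V$ has density $q$ on $(0,1)$ and $U$ is an independent uniform variable, then $VU$ has density $Sq$, and $ySq(y)\le\int_y^1q\le1$. Iteration gives (i). For fixed $t\in[0,1]$,
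$$E\,Tw(tU)=\int_0^1\frac{d}{du}\big[uw(tu)\big]\,du=w(t).$$
Integrating out $U_v,\dots,U_1$ in turn gives (ii). Part (iii) follows from the fundamental theorem of calculus and integration by parts. □

We also use Le Cam's two-point inequality (see [12, Chapter 2]). If $Q_0,Q_1$ are the joint densities of the sample under $f_0,f_1$, then any estimator $\hat\theta$ satisfies
$$E_0|\hat\theta-f_0(x)|+E_1|\hat\theta-f_1(x)|\ge|f_1(x)-f_0(x)|\Big(1-\frac12\int|Q_1-Q_0|\Big). \tag{2.1}$$
To see this, integrate the triangle inequality against $\min\{Q_0,Q_1\}$.

**Theorem 2.1.** *Let $x\in\Omega\cap(0,1)$. Suppose that some $f_0\in H$ has $f_0(x)>0$ and $\|f_0\|_\infty<M$, and satisfies (1.2) with a constant smaller than $C$. Then*
$$\inf_{\hat f_n}\sup_{f\in H}\|\hat f_n(x)-f(x)\|_p\gtrsim a_n.$$

*Proof.* As in [5, 14], we perturb the density of $Y$ and pull the perturbation back by $G^v$. Fix a smooth $g$ supported in $[-1,1]$, with $\int g=0$ and $g(t)=t^v/v!$ near $0$. For a small constant $\varepsilon>0$, put
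$$h=n^{-\frac1{2s+2v+1}},\qquad g_h(y)=\varepsilon h^{s+v}g\Big(\frac{y-x}{h}\Big),\qquad u=G^vg_h,\qquad f_1=f_0+u.$$
The function $u$ is a fixed linear combination of $y^rg_h^{(r)}(y)$, $1\le r\le v$, with top coefficient $(-1)^v$. Hence
$$|u(x)|=\varepsilon x^va_n,\qquad \|u^{(k)}\|_\infty\lesssim\varepsilon h^{s-k}\quad(0\le k\le N+1).$$
The cases $k=N$ and $k=N+1$ give
$$|u^{(N)}(y)-u^{(N)}(z)|\lesssim\varepsilon\min\{h^\delta,\ h^{\delta-1}|y-z|\}\le\varepsilon|y-z|^\delta.$$
Also $\int u=0$ by Lemma 2.1 (iii), and $f_0$ is bounded away from zero near $x$. So $f_1\in H$ when $\varepsilon$ is small and $n$ is large.

By Lemma 2.1, the two densities of $Y$ are $q_0=S^vf_0$ and $q_0+g_h$. Since $f_0$ is positive near $x$, the non-increasing function $q_0$ is bounded away from zero near $x$. Using $\int g_h=0$, we get
$$E_0\Big(\frac{Q_1}{Q_0}\Big)^2=\Big(1+\int\frac{g_h^2}{q_0}\Big)^n\le\exp\big(c\,\varepsilon^2nh^{2s+2v+1}\big)=e^{c\varepsilon^2}\le2$$
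for small $\varepsilon$. By Cauchy–Schwarz, $\int|Q_1-Q_0|\le1$. Now (2.1) shows that one of the two first-moment risks is at least $\varepsilon x^va_n/4$, and $\|\cdot\|_p\ge\|\cdot\|_1$ finishes the proof. □

**Remark 2.1.** If $\Omega\subset(0,1)$ and $M>1$, the uniform density serves as $f_0$ for every $C>0$. For general $\Omega$, the smooth bump used in [14] serves once $C$ and $M$ exceed its Hölder constant and its maximum. Some condition is necessary, since $M=1$ leaves only the uniform density.

**Remark 2.2.** It is assumed in [14] that $f_Y\le C_*$. Theorem 2.1 remains true under this restriction if $\sup q_0<C_*$, because $\|g_h\|_\infty\to0$. However, no density satisfies the restriction when $v\ge2$. In that case $S^{v-1}f$ is a non-increasing density, so it is at least some $c>0$ on an interval $(0,a)$, and $f_Y(y)\ge c\ln(a/y)$ there. We use only $yf_Y(y)\le1$, which always holds.

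## 3. Wavelet Estimations

Let $\phi$ and $\psi$ be an orthonormal scaling function and its wavelet. Assume that both are $C^v$ and supported in $[-L,L]$, and that $\int y^r\psi(y)\,dy=0$ for $0\le r\le N$. Daubechies' functions of high order qualify [7]. Write $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$, and likewise $\psi_{jk}$. Put
$$\alpha_{jk}=\int f\phi_{jk},\qquad\beta_{jk}=\int f\psi_{jk},\qquad P_jf=\sum_k\alpha_{jk}\phi_{jk}.$$
Then $P_{j+1}f-P_jf=\sum_k\beta_{jk}\psi_{jk}$, and $P_jf\to f$ in $L^2$.

By Lemma 2.1 (ii), the empirical coefficients
$$\hat\alpha_{jk}=\frac1n\sum_{i=1}^nT^v\phi_{jk}(Y_i),\qquad\hat\beta_{jk}=\frac1n\sum_{i=1}^nT^v\psi_{jk}(Y_i)$$
are unbiased. The linear and thresholding estimators of [14] are
$$\hat f_j=\sum_k\hat\alpha_{jk}\phi_{jk},\qquad\hat f^{non}=\hat f_{j_0}+\sum_{j=j_0}^{j_1}\sum_k\tilde\beta_{jk}\psi_{jk},$$
where $\tilde\beta_{jk}=\hat\beta_{jk}I_{\{|\hat\beta_{jk}|>\tau_j\}}$ and $\tau_j=\gamma2^{vj}\sqrt{j/n}$.

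At a point $x$, only the indices in $K_j=\{k:|2^jx-k|\le L\}$ contribute, and there are at most $2L+1$ of them. So, with $A=(2L+1)\max\{\|\phi\|_\infty,\|\psi\|_\infty\}$,
$$\sum_k|\phi_{jk}(x)|\le A2^{j/2},\qquad\sum_k|\psi_{jk}(x)|\le A2^{j/2}. \tag{3.1}$$
Define
$$j_*=\Big\lfloor\frac{\log_2(n/\ln n)}{2s+2v+1}\Big\rfloor,\qquad\Omega_n=\big\{x:[x-2L2^{-j_*},\,x+2L2^{-j_*}]\subset\Omega\big\}.$$
The sets $\Omega_n$ are open and increase to $\Omega$.

**Lemma 3.1.** *For $f\in H$, $x\in\Omega_n$ and $j\ge j_*$,*
$$\max_{k\in K_j}2^{j/2}|\beta_{jk}|\lesssim2^{-js},\qquad|P_jf(x)-f(x)|\lesssim2^{-js}.$$

*Proof.* For $k\in K_j$, the support of $\psi_{jk}$ lies within distance $2L2^{-j}$ of $x$. On that interval, $f$ differs by $O(2^{-js})$ from its Taylor polynomial of degree $N$ at $x$. This polynomial is orthogonal to $\psi_{jk}$, and $\int|\psi_{jk}|\lesssim2^{-j/2}$. The first bound follows.

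By (3.1), we then have $|P_{j+1}f-P_jf|\lesssim2^{-js}$ on $\Omega_n$, so $P_jf$ converges uniformly there. The limit is continuous and equals $f$ almost everywhere, hence everywhere on $\Omega_n$. Summing the geometric series gives the second bound. □

The noise at level $j$ and its scale are
$$D_j=2^{j/2}\max_{k\in K_j}\max\big\{|\hat\alpha_{jk}-\alpha_{jk}|,\ |\hat\beta_{jk}-\beta_{jk}|\big\},\qquad\sigma_j=\frac{2^{(v+1/2)j}}{\sqrt n}.$$
By (3.1),
$$|\hat f_j(x)-P_jf(x)|\le AD_j. \tag{3.2}$$
The next proposition is the only probabilistic estimate needed for the upper bounds.

**Proposition 3.1.** *There is a constant $B$, depending only on $v,\phi,\psi$, such that for every density $f$ on $[0,1]$, every $x$, every $j\ge0$ and $1\le\lambda\le\sqrt{n2^{-j}}$,*
$$\|(D_j-2B\lambda\sigma_j)_+\|_p\lesssim\sigma_je^{-\lambda^2/p}.$$

*Proof.* Let $w$ be $\phi_{jk}$ or $\psi_{jk}$. It vanishes outside an interval $\Gamma$ of length $2L2^{-j}$. Since $T^vw$ is a fixed linear combination of $y^rw^{(r)}(y)$, $0\le r\le v$,
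$$|T^vw(y)|\lesssim2^{j/2}(1+2^{vj}y)I_\Gamma(y),\qquad0\le y\le1.$$
Lemma 2.1 (i) gives $E[Y^2I_\Gamma(Y)]\le2L2^{-j}$, so $E[T^vw(Y)]^2\lesssim2^j+2^{2vj}\lesssim2^{2vj}$. Thus, for a suitable $B$, the variables $W_i=T^vw(Y_i)/(B2^{vj})$ satisfy
$$|W_i|\le2^{j/2},\qquad EW_i^2\le1.$$

Put $\Delta=n^{-1/2}\sum_i(W_i-EW_i)$. Since $|\lambda W_i/\sqrt n|\le1$, the inequality $e^t\le1+t+t^2$ yields
$$Ee^{\pm\lambda W_i/\sqrt n}\le\exp\Big(\pm\frac{\lambda EW_i}{\sqrt n}+\frac{\lambda^2}{n}\Big).$$
By independence, $Ee^{\pm\lambda\Delta}\le e^{\lambda^2}$. As $t_+^p\le p^pe^{\lambda t}$ for all real $t$,
$$E(|\Delta|-2\lambda)_+^p\le p^pe^{-2\lambda^2}Ee^{\lambda|\Delta|}\le2p^pe^{-\lambda^2}.$$
Finally, $D_j$ is the maximum of at most $2(2L+1)$ variables of the form $B\sigma_j|\Delta|$. Adding their bounds proves the claim. □

Let $J=\lfloor\frac12\log_2n\rfloor$. Since $2v+1\ge3$, every level used by the estimators below is at most $J$ for large $n$. We apply Proposition 3.1 with two values of $\lambda$. First, $\lambda=1$ gives
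$$\|D_j\|_p\lesssim\sigma_j,\qquad j\le J. \tag{3.3}$$
Second, set
$$\lambda_j^2=\Big(1+\frac p2\Big)\max\{1,(2v+1)j\ln2\},\qquad t_j=\lambda_j\sigma_j, \tag{3.4}$$
and
$$r_j=(D_j-2Bt_j)_+,\qquad R=\sum_{j=0}^Jr_j.$$
For $j\le J$ and large $n$ we have $\lambda_j^2\le\sqrt n\le n2^{-j}$, so the proposition applies. Minkowski's inequality gives
$$\|R\|_p\lesssim\sum_{j=0}^J\sigma_je^{-\lambda_j^2/p}\le n^{-1/2}\sum_{j\ge0}2^{-(2v+1)j/p}\lesssim n^{-1/2}. \tag{3.5}$$
Together with the definition of $j_*$, this shows that
$$2^{-j_*s}+t_{j_*}+\|R\|_p\lesssim b_n. \tag{3.6}$$

**Theorem 3.1.** *If $2^{j_0}\sim n^{1/(2s+2v+1)}$, then*
$$\sup_{x\in\Omega_n}\sup_{f\in H}\|\hat f_{j_0}(x)-f(x)\|_p\lesssim a_n.$$

*Proof.* For large $n$, $j_*\le j_0\le J$. By (3.2), (3.3) and Lemma 3.1, the risk is $\lesssim\sigma_{j_0}+2^{-j_0s}\lesssim a_n$. □

**Theorem 3.2.** *Let $j_0\ge1$, $2^{j_0}\lesssim n^{1/(2s+2v+1)}$, $2^{j_1}\sim(n/\ln n)^{1/(2v+1)}$ and $\gamma\ge4B\lambda_1$. Then*
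$$\sup_{x\in\Omega_n}\sup_{f\in H}\|\hat f^{non}(x)-f(x)\|_p\lesssim b_n.$$

*Proof.* Suppose that real numbers $\hat\beta,\beta$ and $\tau,r\ge0$ satisfy
$$|\hat\beta-\beta|\le\tau/2+r. \tag{3.7}$$
We claim that
$$\big|\hat\beta I_{\{|\hat\beta|>\tau\}}-\beta\big|\le2\min\{|\beta|,\tau\}+2r. \tag{3.8}$$
If $|\hat\beta|\le\tau$, the left side equals $|\beta|$, which is at most $3\tau/2+r$, and (3.8) follows. If $|\hat\beta|>\tau$, then (3.7) forces $\tau/2\le|\beta|+r$. The left side is then at most $\tau/2+r\le\min\{|\beta|,\tau\}+2r$.

For $j\ge1$ we have $\lambda_j=\lambda_1\sqrt j$, so $2^{j/2}\tau_j=(\gamma/\lambda_1)t_j\ge4Bt_j$. Hence (3.7) holds for $\hat\beta_{jk}$ and $\beta_{jk}$, $k\in K_j$, with $\tau=\tau_j$ and $r=2^{-j/2}r_j$. In (3.8), bound the minimum by $\tau_j$ when $j\le j_*$, and by Lemma 3.1 when $j>j_*$. Since $t_j$ grows geometrically, (3.1) gives
$$\sum_{j=j_0}^{j_1}\sum_k|\tilde\beta_{jk}-\beta_{jk}||\psi_{jk}(x)|\lesssim\sum_{j\le j_*}t_j+\sum_{j>j_*}2^{-js}+R\lesssim t_{j_*}+2^{-j_*s}+R.$$
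The rest of the error is $(\hat f_{j_0}-P_{j_0}f)(x)+(P_{j_1+1}f-f)(x)$. As $j_1\ge j_*$ for large $n$, (3.2) and Lemma 3.1 yield
$$|\hat f^{non}(x)-f(x)|\lesssim D_{j_0}+t_{j_*}+2^{-j_*s}+R.$$
Take norms, and use (3.6) and $\|D_{j_0}\|_p\lesssim\sigma_{j_0}\lesssim a_n$. □

**Remark 3.1.** By Theorem 2.1, the rate in Theorem 3.1 is optimal under the hypothesis of that theorem. Theorem 3.2 covers the choice $2^{j_0}\sim n^{1/(2m+2v+1)}$, $m>s$, made in [14], and improves the bound $(\ln n)^{1-1/p}b_n$ obtained there. It also allows $j_0=1$, so that $s$ restricts only the choice of wavelet.

## 4. Data-driven Estimation

We use the selection rule of [14], which follows [9, 11]. Let
$$\mathcal H=\Big\{0,1,\dots,\Big\lfloor\frac{\log_2(n/\ln n)}{2v+1}\Big\rfloor\Big\},\qquad\hat\nu_j=\nu t_j,$$
with $t_j$ from (3.4). For $j\in\mathcal H$, put
$$\hat\xi_j=\max_{l\in\mathcal H}\Big[|\hat f_{\min\{j,l\}}(x)-\hat f_l(x)|-\hat\nu_j-\hat\nu_l\Big]_+,\qquad c_j=\hat\xi_j+2\hat\nu_j.$$
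Let $\hat\jmath=\hat\jmath(x)$ minimize $c_j$ over $\mathcal H$.

**Theorem 4.1.** *If $\nu\ge2AB$, then*
$$\sup_{x\in\Omega_n}\sup_{f\in H}\|\hat f_{\hat\jmath}(x)-f(x)\|_p\lesssim b_n.$$

*Proof.* For $j<l$ in $\mathcal H$, the definition of $\hat\xi_j$ gives
$$|\hat f_j(x)-\hat f_l(x)|\le\hat\xi_j+\hat\nu_j+\hat\nu_l\le c_j+c_l.$$
The last bound is symmetric in $j$ and $l$. Since $j_*\in\mathcal H$ and $c_{\hat\jmath}\le c_{j_*}$,
$$|\hat f_{\hat\jmath}(x)-\hat f_{j_*}(x)|\le2c_{j_*}. \tag{4.1}$$

By (3.2), Lemma 3.1 and $D_l\le2Bt_l+R$, there is a constant $c$ such that, with $\rho=AR+c2^{-j_*s}$,
$$|\hat f_l(x)-f(x)|\le\hat\nu_l+\rho\qquad\text{for all }l\in\mathcal H,\ l\ge j_*. \tag{4.2}$$
Only the indices $l>j_*$ contribute to $\hat\xi_{j_*}$, so (4.2) gives $\hat\xi_{j_*}\le2\rho$. Combining (4.1) with (4.2) at $l=j_*$, we obtain
$$|\hat f_{\hat\jmath}(x)-f(x)|\le5(\hat\nu_{j_*}+\rho).$$
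The theorem now follows from (3.6). □

**Remark 4.1.** The set $\Omega_n$ cannot be replaced by $\Omega$ in any of the three upper bounds. More generally, let $M\ge4$, and let $\hat f_n$ be any estimators that do not depend on $\Omega$. Then $\sup_{x\in\Omega}\sup_{f\in H}E|\hat f_n(x)-f(x)|$ cannot tend to zero for every open interval $\Omega$.

Suppose that it does. For $b\in[1/2,3/4]$, let $f_b$ be the uniform density on $(1/4,b)$. It belongs to $H$ both for $\Omega=(1/4,b)$ and for $\Omega=(b,1)$. So for each $b$ there is an $n$ at which the risk under $f_b$ is at most $1/4$ throughout both intervals. One value of $n$ serves uncountably many $b$, and hence serves pairs $b<b'$ that are arbitrarily close. For such pairs, the joint densities of the sample satisfy
$$\int|Q_b-Q_{b'}|\le n\int|f_b-f_{b'}|\longrightarrow0\qquad\text{as }b'-b\to0.$$
But $|f_b(x)-f_{b'}(x)|\ge2$ for $x\in(b,b')$, which contradicts (2.1). When $v=1$, these examples have $f_Y\le4$, so the boundedness assumption of [14] does not exclude them.

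**Remark 4.2.** The constant $2AB$ depends only on $v$ and the wavelets. The data-driven estimator therefore attains $b_n$ without knowledge of $C$, $M$, $\Omega$ or $f_Y$, simultaneously for all $s$ allowed by the vanishing moments of $\psi$.
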